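# Optimal Conversion from Information-Theoretic Privacy Metrics to Probabilistic Information Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**—An $f$-divergence privacy budget limits the probability $\delta$ that an adversary's posterior differs from the prior by more than a factor $e^{\epsilon}$. Wang and Tay gave valid values of $\delta$ for total variation distance, Kullback–Leibler divergence and $\chi^2$-divergence. We determine the smallest valid $\delta$ for every $f$-divergence, every budget and every $\epsilon$. We then fix the prior of the private variable and give an explicit $\delta$ that is within a factor of 16 of the optimum for that prior, uniformly over all priors, divergences and parameters. It can be exponentially smaller in $\epsilon$ than any prior-free value. Computing the optimum for a given prior exactly is NP-hard. Finally, for every prior on a finite alphabet, we find the exact guarantee that the same budget gives for all values of the private variable simultaneously.

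**Index Terms**—Inference privacy, probabilistic information privacy, $f$-divergence, information density, Chebyshev inequality.

## I. Introduction

Released data $Y$ usually depends on some variable $S$ that its owner wants to keep private. Inference privacy asks that $Y$ should not change an adversary's belief about $S$ by much [2]. In practice this is often enforced by bounding a single information-theoretic (IT) quantity, such as mutual information, because one number is easy to estimate and optimize. A designer then needs to know how likely a large change of belief remains under that bound.

### A. Privacy Metrics and Known Conversions

Information privacy (IP) requires the ratio of posterior to prior to lie in $[e^{-\epsilon},e^{\epsilon}]$ [2]. Probabilistic IP, or $(\epsilon,\delta)$-IP, allows this to fail with probability $\delta$ [3]. The same ratio underlies log-lift privacy [4] and pointwise maximal leakage [5].

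Wang and Tay [1, Theorem 1] connected IT metrics to probabilistic IP. Suppose the total variation (TV) distance, Kullback–Leibler (KL) divergence or $\chi^2$-divergence between the law of $(S,Y)$ and the product of its marginals is at most $\eta$. They proved $(\epsilon,\delta)$-IP with $\delta$ equal, respectively, to

$$
\frac{\eta}{1-e^{-\epsilon}},\qquad \zeta(\epsilon)+\zeta(-\epsilon),\qquad \sum_{c\in\{e^{-\epsilon},e^{\epsilon}\}}\frac{c\eta}{(c-1)^2+\eta}, \tag{1}
$$

where $\zeta(t)=\sup\{p\in[0,1]:(1-p)\log\frac{1-p}{e^t-p}\le\eta-t\}$. To our knowledge, these remain the best published values.

The last two come from data processing through the indicator of each tail. Liu, Fan and Gündüz [6] develop this technique for general $f$ and show that it is optimal for a single event. Sason and Verdú [7] relate the distribution of a likelihood ratio to KL divergence. Optimal conversions are known from Rényi differential privacy to approximate differential privacy [8] and to its hypothesis-testing form [9]. Ngo, Östman and Graell i Amat [10] convert mutual information to versions of local privacy defined by hockey-stick divergences. None of these gives the optimal two-sided failure probability or its dependence on the prior. For a fixed prior, optimization under an information constraint can be written as a concave envelope over posteriors [11], [12], but that representation does not evaluate the optimum.

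### B. Contributions

- We find the optimal $\delta$ for every $f$ (Theorem 1). All three values in (1) can be lowered, and Corollary 1 gives their best possible replacements.
- For every prior, we give an explicit $\delta$ that is optimal for that prior within a factor of 16 (Theorem 2). For TV and KL, the gain over (1) can be of order $e^\epsilon$ and $e^\epsilon/\epsilon$ (Corollary 2). Exact evaluation is NP-hard (Proposition 1).
- For every finite prior, we determine exactly the level of *strong* probabilistic IP implied by the same hypothesis (Theorem 3). In [1], strong IP is obtained from a separate constraint for each value of $S$.

We also answer the question in [1, Remark 2] about conversion in the opposite direction.

Several of our tools are classical. The scalar inequality behind Theorem 1 is an analogue, for a general convex function, of Selberg's two-sided Chebyshev inequality [13], [14]. The matching mechanism uses the idea of systematic sampling [15]. Theorem 3 applies the duality method for Chebyshev bounds [16], [17] to distributions of posteriors [11].

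Section II gives definitions and two lemmas. Section III presents the results, and Section IV concludes. Longer proofs are in the appendices.

*Notations:* Logarithms are natural. We fix $\epsilon>0$ and $\eta>0$, and write $a=e^{-\epsilon}$ and $b=e^{\epsilon}$. A number is *beyond $a$* if it is less than $a$, and *beyond $b$* if it exceeds $b$. A positive number divided by zero is $\infty$, and $0\cdot\infty=0$. We write $u\asymp v$ if $u/C\le v\le Cu$ for an absolute constant $C$. The subdifferential of $f$ is $\partial f$.

## II. Probabilistic Information Privacy

### A. Definitions

The private variable $S$ has law $\pi$ on a standard Borel space $\mathcal S$, whose points we call secrets. Write $\pi_s=\pi(\{s\})$, which is zero unless $s$ is an atom. A *mechanism* is a channel from $S$ to $Y$. This includes every sanitizer applied to raw data $X$ in a Markov chain $S-X-Y$.

As in [1], the joint law has a density $d(s,y)$ with respect to $Q=\pi\times P_Y$. This density is the ratio of posterior to prior. Conversely, a law $P_Y$ and a function $d\ge0$ define a mechanism whenever

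$$
\int d(s,y)\,\pi(\mathrm ds)=1,\qquad \int d(s,y)\,P_Y(\mathrm dy)=1 \tag{2}
$$

for almost all $y$ and $s$, respectively.

**Definition 1** ([1], [3]). A mechanism achieves $(\epsilon,\delta)$-IP if $\mathbb P(d(S,Y)\notin[a,b])\le\delta$. For finite $\mathcal S$, it achieves strong $(\epsilon,\delta)$-IP if $\mathbb P(\exists s: d(s,Y)\notin[a,b])\le\delta$. We call these probabilities the *failure probability* and the *strong failure probability*.

Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$, and set $f(0)=f(0+)$, possibly infinite. Adding a multiple of $t-1$ to $f(t)$ does not change the divergence $D_f$, so we assume $f\ge0$. Thus TV, KL and $\chi^2$ correspond to $|t-1|$, $t\log t-t+1$ and $(t-1)^2$. The privacy metric is

$$
I_f=\int f(d)\,\mathrm dQ=\mathbb E\big[D_f(P_{S|Y}\|\pi)\big]=\mathbb E\big[D_f(P_{Y|S}\|P_Y)\big]. \tag{3}
$$

**Definition 2.** Among mechanisms with prior $\pi$ and $I_f\le\eta$, let $\delta_\pi$ be the supremum of the failure probability and $\delta^{\rm s}_\pi$ the supremum of the strong failure probability. Let $\delta^\star=\sup_\pi\delta_\pi$.

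Hence "$I_f\le\eta$ implies $(\epsilon,\delta)$-IP" is true exactly when $\delta\ge\delta^\star$. For a given prior, it is true exactly when $\delta\ge\delta_\pi$.

We use the functions

$$
g(w)=wf(1/w),\qquad \psi(p,q)=qf\Big(\frac pq\Big)+(1-q)f\Big(\frac{1-p}{1-q}\Big),
$$

with $g(0)=g(0+)$ and $0f(p/0)=pg(0)$. The function $g$ is convex and nonnegative, with $g(1)=0$. The binary divergence $\psi$ is jointly convex and nonnegative, and it vanishes on the diagonal.

### B. Basic Bounds

The first lemma lets our constructions put $d$ exactly at $a$ or $b$.

**Lemma 1.**

(a) Releasing $Y$ with probability $\theta$, and an erasure symbol otherwise, multiplies $I_f$ and both failure probabilities by $\theta$.

(b) Suppose $I_f\le\eta$ and $d$ takes values in a compact subset of $(0,\infty)$. Then $\delta_\pi\ge\mathbb P(d(S,Y)\notin(a,b))$. For finite $\mathcal S$, also $\delta^{\rm s}_\pi\ge\mathbb P(\exists s:d(s,Y)\notin(a,b))$.

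*Proof:* For (a), the ratio $d$ equals 1 at the erasure symbol and is unchanged elsewhere.

For (b) and small $t>0$, the function $d_t=1+(1+t)(d-1)$ is positive and satisfies (2). If $d\notin(a,b)$, then $d_t\notin[a,b]$. As $t\to0$, we have $d_t\to d$ and $f(d_t)\to f(d)$ uniformly. Since $\eta>0$, part (a) with $\theta\to1$ restores the budget. ∎

For $c\in\{a,b\}$, define

$$
\mathcal X_c=\{x:0<x\le\tfrac12,\ cx<1\},\qquad k_c(x)=\frac{\psi(cx,x)}{cx}.
$$

Thus $k_c(x)$ is the divergence spent, per unit of resulting probability, in moving an event from probability $x$ to $cx$. It is continuous on $\mathcal X_c$. The map $z\mapsto\psi(cz,z)$ is convex and vanishes at 0, so

$$
\psi(cz,z)/z\ \text{ is nondecreasing on }(0,\min\{1,1/c\}]. \tag{4}
$$

**Lemma 2.** Let $x\in\mathcal X_c$, let $\mu\ll\nu$ be probability measures, and suppose $\mathrm d\mu/\mathrm d\nu$ is beyond $c$ on an event $E$. If $\nu(E)\ge x$ or $\mu(E)\ge cx$, then $\mu(E)\,k_c(x)\le D_f(\mu\|\nu)$.

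*Proof:* Put $p=\mu(E)$, $q=\nu(E)$ and $z=\max\{q,p/c\}\ge x$. If $c=b$, then $cz=p$ and $q\le z\le p$. If $c=a$, then $z=q$ and $p\le cz\le q$. In either case, $(cz,z)$ arises from $(p,q)$ by moving one argument toward the other. Data processing, convexity and (4) give

$$
D_f(\mu\|\nu)\ge\psi(p,q)\ge\psi(cz,z)\ge cz\,k_c(x)\ge p\,k_c(x).\qquad∎
$$

## III. From IT Privacy Metrics to Probabilistic IP

We first take the worst case over priors, then fix the prior, and finally turn to strong IP.

### A. The Exact Conversion

Let $\ell$ be the affine function that agrees with $g$ at $a$ and $b$. The concave function $\ell-g$ vanishes at both points, so it attains its maximum $H$ over $[a,b]$ at some $w_*\in(a,b)$. Set $c_*=a$ if $w_*\ge1$ and $c_*=b$ otherwise. Put $\delta_0=(w_*-1)/(w_*-c_*)\in[0,1)$, and define

$$
\Phi(\delta)=\begin{cases}\delta g(c_*)+(1-\delta)\,g\Big(\dfrac{1-c_*\delta}{1-\delta}\Big),&0\le\delta\le\delta_0,\\[2mm] \ell(1)-(1-\delta)H,&\delta_0\le\delta\le1.\end{cases} \tag{5}
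$$

The branches agree at $\delta_0$, where the fraction equals $w_*$. So $\Phi$ is continuous, and $\Phi(0)=0$.

**Theorem 1.** For every $f$, $\epsilon$ and $\eta$,

$$
\delta^\star=\max\{\delta\in[0,1]:\Phi(\delta)\le\eta\}.
$$

Moreover, every prior satisfies

$$
\delta^\star-2\cosh(\epsilon)\sum_s\pi_s^2\ \le\ \delta_\pi\ \le\ \delta^\star. \tag{6}
$$

*Proof:* See Appendix A. ∎

In particular, $\delta_\pi=\delta^\star$ for every atomless prior, and uniform priors on $n$ points come within $2\cosh(\epsilon)/n$ of this value.

**Corollary 1.**

(a) For TV, $\delta^\star=\min\{1,\frac\eta2\coth\frac\epsilon2\}$.

(b) For KL, we have $w_*=\frac{\sinh\epsilon}{\epsilon}$, $c_*=a$ and $H=\epsilon\coth\epsilon-1+\log\frac{\sinh\epsilon}{\epsilon}$. With $\eta_0=\epsilon\tanh\frac\epsilon2-(1-\delta_0)H$,

$$
\delta^\star=\begin{cases}\zeta(\epsilon),&\eta\le\eta_0,\\ \min\big\{1,\ 1-(\epsilon\tanh\frac\epsilon2-\eta)/H\big\},&\eta\ge\eta_0.\end{cases}
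$$

(c) For $\chi^2$, $\delta^\star=\min\{1,\eta/(4\sinh^2\frac\epsilon2)\}$.

*Proof:* For TV, $g(w)=|1-w|$ and $\ell(1)=2\tanh\frac\epsilon2$. For $\chi^2$, $g(w)=(1-w)^2/w$ and $\ell\equiv4\sinh^2\frac\epsilon2$. In both cases $w_*=1$, so $\Phi(\delta)=\delta\,\ell(1)$.

For KL, $g(w)=w-1-\log w$ and $\ell(w)=w-1+\epsilon(\cosh\epsilon-w)/\sinh\epsilon$. Differentiating $\ell-g$ gives $w_*$ and $H$, and $\ell(1)=\epsilon\tanh\frac\epsilon2$. The first branch of (5) is $\epsilon+(1-\delta)\log\frac{1-\delta}{e^\epsilon-\delta}$, the increasing function that defines $\zeta(\epsilon)$. ∎

Compared with (1), the TV value is multiplied by $(1+e^{-\epsilon})/2$. The KL term $\zeta(-\epsilon)$ disappears for $\eta\le\eta_0$. The $\chi^2$ value is halved as $\eta\to0$.

**Remark 1.** In the opposite direction, [1, Lemma 4] shows that $(\epsilon,\delta)$-IP bounds TV by $2(e^\epsilon-1+\delta)$, and [1, Remark 2] leaves the other divergences open. By the next lemma, the sharp TV bound is $2-2(1-\delta)e^{-\epsilon}$. For KL and $\chi^2$, no finite prior-free bound exists when $\delta>0$.

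**Lemma 3.** Over all priors and mechanisms achieving $(\epsilon,\delta)$-IP,

$$
\sup I_f=\big(1-a(1-\delta)\big)f(0)+a(1-\delta)f(b)+\delta g(0).
$$

*Proof:* For the upper bound we may assume $f(0)<\infty$. The function $r(t)=(f(t)-f(0))/t$ is nondecreasing and tends to $g(0)$. Hence

$$
I_f=f(0)+\mathbb E[r(d(S,Y))]\le f(0)+(1-\delta)r(b)+\delta g(0).
$$

For the lower bound, let $S$ be uniform on $\mathbb R/\mathbb Z$ and let $Y=S+N$ with $N$ independent of $S$. Let the density $h$ of $N$ equal $b$ on an arc of length $a(1-\delta)$, equal $M$ on a disjoint arc of length $\delta/M$, and vanish elsewhere. Then $d(s,y)=h(y-s)$, so $(\epsilon,\delta)$-IP holds. As $M\to\infty$, $I_f=\int f(h)$ tends to the stated value. ∎

### B. The Conversion for a Given Prior

By (6), knowing the prior helps only if it has atoms. Up to a constant factor, their effect is captured by

$$
\tau(x)=\pi(\{s:\pi_s\le x\}).
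$$

For $c\in\{a,b\}$, define

$$
U_c=\sup_{x\in\mathcal X_c}\min\Big\{\frac{cx\,\tau(x)}3,\ \frac{\eta}{2k_c(x)}\Big\}. \tag{7}
$$

A secret $s_0$ with $\pi_{s_0}>1/2$ needs its own term. Consider the $2\times2$ table with marginals $(\pi_{s_0},1-\pi_{s_0})$ and $(p,1-p)$ whose first entry is $c\pi_{s_0}p$. Let $V_c$ be the supremum of this entry over all $p$ for which the table has four positive entries and $I_f\le\eta$. If there is no such $s_0$ or no such $p$, set $V_c=0$. Both $U_c$ and $V_c$ are optimizations over one real variable.

**Theorem 2.** For every $f$, $\pi$, $\epsilon$ and $\eta$,

$$
\max\{U_a,U_b,V_a,V_b\}\ \le\ \delta_\pi\ \le\ \bar\delta_\pi:=7U_a+7U_b+V_a+V_b.
$$

Thus $I_f\le\eta$ implies $(\epsilon,\bar\delta_\pi)$-IP, and for this prior the implication fails for every $\delta<\bar\delta_\pi/16$.

*Proof:* See Appendix B. ∎

The upper bound uses both decompositions in (3), the first for likely secrets and the second for unlikely ones. It therefore exploits the product structure of $Q$, which the bounds in (1) do not. No smoothness or growth condition on $f$ is needed. In applications one should use $\min\{\delta^\star,\bar\delta_\pi\}$.

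**Corollary 2.** Let $\epsilon\ge1$, $\tau_\epsilon=\pi(\{s:\pi_s<e^{-\epsilon}\})$ and $\beta=1-\max_s\pi_s$. Let $G$ equal $1$, $\epsilon$ and $e^\epsilon$ for TV, KL and $\chi^2$, respectively. Then

$$
\delta_\pi\asymp\min\{\tau_\epsilon,\ \eta/G\}+e^{-\epsilon}\min\{\beta,\ \eta\}.
$$

*Proof:* We always have $k_c(x)\ge f(c)/c$. For TV, $k_c(x)=2f(c)/c$. For $\chi^2$, $k_c(x)=f(c)/(c(1-x))$. For KL, $k_b(x)\le\epsilon$, and $k_a(x)\le2b$ because KL is at most $\chi^2$. Hence $k_b\asymp G$ and $k_a\asymp b$, uniformly in $x$.

Here $\mathcal X_b=(0,a)$, $\mathcal X_a=(0,\frac12]$ and $\beta\le\tau(\frac12)\le2\beta$. It follows that $U_b\asymp\min\{\tau_\epsilon,\eta/G\}$ and $U_a\asymp a\min\{\beta,\eta\}$.

If $s_0$ exists, then $b\pi_{s_0}>1$, so $V_b=0$. A table admitted in $V_a$ satisfies $p(1-a\pi_{s_0})\le\beta$ and $\pi_{s_0}pf(a)\le\eta$. Since $f(a)\asymp1$, $V_a$ is at most an absolute constant times $a\min\{\beta,\eta\}$. ∎

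Suppose, for example, that $\epsilon\ge1$, $\eta\le\beta$ and every secret has probability at least $e^{-\epsilon}$. Then $\delta_\pi\asymp e^{-\epsilon}\eta$ for all three metrics, whereas $\delta^\star\asymp\eta/G$. The advantage of $\chi^2$ over TV and KL, advocated in [1], is then only a constant factor in $\delta$.

An efficiently computable exact formula for $\delta_\pi$ should not be expected.

**Proposition 1.** For $\chi^2$-divergence with $\epsilon=\log2$ and $\eta=1/2$, it is NP-hard to decide whether a given finite rational prior has $\delta_\pi=1$.

*Proof:* See Appendix C. ∎

### C. Translating to Strong IP

Now let $2\le|\mathcal S|<\infty$ and $\alpha=\min_s\pi_s>0$. The vector $d(\cdot,y)$ protects every secret exactly when it belongs to the polytope

$$
K=\Big\{L\in[a,b]^{\mathcal S}:\sum_s\pi_sL_s=1\Big\}.
$$

Its relative boundary $\partial K$ consists of the points with a coordinate equal to $a$ or $b$. For $z\in K$ and $\sigma_s\in\partial f(z_s)$, define the Bregman divergence

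$$
B_{z,\sigma}(L)=\sum_s\pi_s\big[f(L_s)-f(z_s)-\sigma_s(L_s-z_s)\big].
$$

Write $\mathbf 1$ for the all-ones vector.

**Theorem 3.** For every $f$, $\epsilon$, $\eta$ and every such prior,

$$
\delta^{\rm s}_\pi=\min\Big\{1,\ \inf_{z,\sigma}\frac{\eta+B_{z,\sigma}(\mathbf 1)}{\min_{\partial K}B_{z,\sigma}}\Big\}. \tag{8}
$$

*Proof:* See Appendix D. ∎

**Corollary 3.**

(a) Let $\kappa=\min\{\psi(c\alpha,\alpha):c\in\{a,b\},\ c\alpha<1\}$. Then $\delta_\pi^{\rm s}\le\min\{1,\eta/\kappa\}$, with equality for uniform priors.

(b) For KL and $\chi^2$, the infimum in (8) equals, respectively,

$$
\inf_\nu\frac{\eta+D_{\rm KL}(\pi\|\nu)}{\min_{s,c:\,c\pi_s<1}\psi(c\pi_s,\nu_s)},\qquad
\inf_\nu\frac{\eta+\chi^2(\nu\|\pi)}{\min_{s,c}\frac{(c\pi_s-\nu_s)^2}{\pi_s(1-\pi_s)}}.
$$

Here $c\in\{a,b\}$, and $\nu$ ranges over distributions with $a\pi\le\nu\le b\pi$.

*Proof:* Put $\nu_s=\pi_sz_s$ and $\mu_s=\pi_sL_s$. For KL, $B_{z,\sigma}(L)=D_f(\mu\|\nu)$. The same identity holds for every $f$ when $z=\mathbf 1$ and $\sigma=0$. In these two cases,

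$$
\min_{\partial K}B_{z,\sigma}=\min_{s,c:\,c\pi_s<1}\psi(c\pi_s,\nu_s).
$$

Indeed, data processing gives "$\ge$". For "$\le$", take $\mu_s=c\pi_s$ and $\mu$ proportional to $\nu$ off $s$, so that $D_f(\mu\|\nu)=\psi(c\pi_s,\nu_s)$. The segment from $z$ to the corresponding $L$ meets $\partial K$, at a point where $B_{z,\sigma}$ is no larger. This proves the KL formula and, with (4), the bound in (a).

For the uniform prior on $n$ points, let $c$ attain $\kappa$. Take $Y$ uniform on $\mathcal S$, with $d(s,s)=c$ and $d(s,y)=(n-c)/(n-1)$ for $y\ne s$. Then $I_f=\kappa$, and Lemma 1 gives equality.

For $\chi^2$, $B_{z,\sigma}(L)=\sum_s\pi_s(L_s-z_s)^2$ is a squared Euclidean distance. Within the affine hull of $K$, the squared distance from $z$ to $\{L_s=c\}$ is $\pi_s(c-z_s)^2/(1-\pi_s)$. The least of these is the squared distance to $\partial K$. ∎

In [1, Corollary 1], strong IP is derived from the constraints $D_f(P_Y\|P_{Y|S=s})\le\eta$ for all $s$, with $\delta$ equal to $|\mathcal S|$ times the value in (1). Averaging these constraints gives $I_g\le\eta$, so Theorem 3 applies with $g$ in place of $f$. For uniform priors, the extremal mechanisms above treat all secrets alike. Corollary 3(a), applied to $g$, is therefore optimal under those constraints as well.

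## IV. Conclusion

We have determined the best probabilistic IP guarantee that follows from an arbitrary $f$-divergence budget. For a given prior, we have determined it within a universal factor, and exactly in the strong form on finite alphabets. We have not optimized the factor 16. Proposition 1 concerns exact evaluation only, and leaves open whether $\delta_\pi$ can be approximated to any relative accuracy in polynomial time.

## Appendix A: Proof of Theorem 1

*Upper bound.* Consider a mechanism with failure probability $\delta$. We show that $I_f\ge\Phi(\delta)$.

For $m\in(a,b)$ and $\sigma\in\partial g(m)$, let $B(w)=g(w)-g(m)-\sigma(w-m)$. This function is convex and nonnegative, and it vanishes at $m$. Hence $B\ge\min\{B(a),B(b)\}$ outside $[a,b]$. For $t>0$,

$$
tB(1/t)=f(t)-tg(m)-\sigma(1-mt),
$$

and the right side stays nonnegative at $t=0$ by passing to the limit. Put $t=d$ and integrate against $Q$. Since $ab=1$, a positive $d$ lies outside $[a,b]$ exactly when $1/d$ does. Therefore

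$$
I_f\ge g(m)+\sigma(1-m)+\delta\min\{B(a),B(b)\}. \tag{9}
$$

The slope $\ell'$ of $\ell$ belongs to $\partial g(w_*)$, and $B(b)-B(a)=(\ell'-\sigma)(b-a)$.

If $\delta\ge\delta_0$, take $m=w_*$ and $\sigma=\ell'$. Then $B(a)=B(b)=H$, and (9) reads $I_f\ge\ell(1)-H+\delta H=\Phi(\delta)$.

If $\delta<\delta_0$, take $m=(1-c_*\delta)/(1-\delta)$. This point lies between 1 and $w_*$ and differs from $w_*$. By monotonicity of subgradients, $\sigma\le\ell'$ when $w_*>1$ and $\sigma\ge\ell'$ when $w_*<1$. In both cases the minimum in (9) is $B(c_*)$. Since $\delta c_*+(1-\delta)m=1$, the terms in $\sigma$ cancel, leaving $I_f\ge\delta g(c_*)+(1-\delta)g(m)=\Phi(\delta)$.

*Lower bound.* Fix $\delta$ with $\Phi(\delta)\le\eta$. We first construct a random variable $W\in[a,b]$, taking at most three values, such that

$$
\mathbb EW=1,\qquad \mathbb P(W\in\{a,b\})=\delta,\qquad \mathbb Eg(W)=\Phi(\delta).
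$$

If $\delta\le\delta_0$, let $W=c_*$ with probability $\delta$, and $W=(1-c_*\delta)/(1-\delta)$ otherwise. If $\delta>\delta_0$, let $W=w_*$ with probability $1-\delta$. With the remaining probability, let $W\in\{a,b\}$ have conditional mean $w_*+(1-w_*)/\delta$, which lies between $c_*$ and 1. In this case $\mathbb Eg(W)=\mathbb E\ell(W)-(1-\delta)H=\Phi(\delta)$.

Cut the circle $\mathbb R/\mathbb Z$ into arcs $J_w$ of lengths $w\,\mathbb P(W=w)$, and set $h=1/w$ on $J_w$. Then $h$ is a probability density with values in $[a,b]$, and $\int f(h)=\mathbb Eg(W)$.

Identify $\mathcal S$ with a Borel subset of $\mathbb R$. Let $R=\pi((-\infty,S))+\pi_SR'$, where $R'$ is independent and uniform on $[0,1]$. Then $R$ is uniform, and given $S=s$ it lies in an interval of length $\pi_s$. Release $Y=R+N \bmod 1$, with $N\sim h$ independent. The output is uniform, and

$$
d(s,y)=\mathbb E[h(y-R)\mid S=s]\in[a,b].
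$$

Jensen's inequality gives $I_f\le\int f(h)\le\eta$. Also $d(s,y)=1/w$ on a set of $y$ of measure at least $|J_w|-\pi_s$. Thus

$$
\mathbb P\big(d(S,Y)\in\{a,b\}\mid S=s\big)\ge\sum_{w\in\{a,b\}}\frac{|J_w|-\pi_s}{w}=\delta-(a+b)\pi_s.
$$

Averaging and applying Lemma 1(b) yields $\delta_\pi\ge\delta-(a+b)\sum_s\pi_s^2$. An atomless prior now gives the formula for $\delta^\star$, and (6) follows. ∎

## Appendix B: Proof of Theorem 2

Fix $c\in\{a,b\}$, and let

$$
E=\{(s,y):\ \pi_s\le\tfrac12\text{ and }d(s,y)\text{ is beyond }c\}.
$$

Steps 1–3 prove the upper bound for an arbitrary mechanism with $I_f\le\eta$. Steps 4 and 5 prove the lower bounds.

*Step 1: for every $x\in\mathcal X_c$,*

$$
\mathbb P(E)\le cx\,\tau(x)+\frac{2\eta}{k_c(x)}. \tag{10}
$$

We may assume $k_c(x)>0$. For each $y$, the set $\{s:(s,y)\in E,\ \pi_s>x\}$ is empty or has prior probability greater than $x$. By Lemma 2, its posterior probability is at most $D_f(P_{S|Y=y}\|\pi)/k_c(x)$. By (3), secrets with $\pi_s>x$ contribute at most $\eta/k_c(x)$ to $\mathbb P(E)$.

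For each $s$ with $\pi_s\le x$, consider the set $\{y:(s,y)\in E\}$. By Lemma 2, its probability given $S=s$ is either less than $cx$ or at most $D_f(P_{Y|S=s}\|P_Y)/k_c(x)$. By (3), these secrets contribute at most $cx\tau(x)+\eta/k_c(x)$. This proves (10).

*Step 2: $\mathbb P(E)\le7U_c$.*

Write $u_1(x)=cx\tau(x)/3$ and $u_2(x)=\eta/(2k_c(x))$, so that (10) reads $\mathbb P(E)\le3u_1(x)+4u_2(x)$. Fix any $u>U_c$.

Suppose $u_1>u$ somewhere on $\mathcal X_c$, and let $x_0$ be the infimum of such points. Since $u_1(0+)=0$, we have $x_0\in\mathcal X_c$. Wherever $u_1>u$, definition (7) forces $u_2\le U_c$. By continuity, $u_2(x_0)\le U_c<u$. A point $x$ slightly below $x_0$ therefore has $u_1(x)\le u$ and $u_2(x)\le u$. Hence $\mathbb P(E)\le7u$.

Suppose instead that $u_1\le u$ throughout $\mathcal X_c$. If $c=a$, then

$$
\mathbb P(E)\le aQ(E)\le a\tau(\tfrac12)=6u_1(\tfrac12)\le6u.
$$

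If $c=b$, then $\pi_sd(s,y)\le1$ shows that $\pi_s<1/b$ almost everywhere on $E$. Since $\tau$ is nondecreasing and $\sup_{\mathcal X_b}bx\ge1/2$,

$$
\mathbb P(E)\le\sup_{\mathcal X_b}\tau\le6\sup_{\mathcal X_b}u_1\le6u.
$$

Letting $u\downarrow U_c$ completes the step.

*Step 3: a secret $s_0$ with $\pi_{s_0}>1/2$ contributes at most $V_c$.*

Let $C=\{y:d(s_0,y)\text{ is beyond }c\}$, and assume $\mathbb P(S=s_0,Y\in C)>0$. Then $\pi_{s_0}<1$. Define a bit $Z$ that equals 1 if $Y\in C$, and otherwise equals 1 with probability $\theta$. The ratio $\mathbb P(Z=1\mid S=s_0)/\mathbb P(Z=1)$ is continuous in $\theta$. It is beyond $c$ at $\theta=0$ and equals 1 at $\theta=1$, so it equals $c$ for some $\theta\in(0,1)$.

Next change $Z=1$ to $Z=0$ independently with a small probability $t>0$. This preserves the ratio and makes all four entries of the joint law of $1_{\{S=s_0\}}$ and $Z$ positive. By data processing, that table has $I_f\le\eta$. Hence $V_c\ge(1-t)\mathbb P(S=s_0,Y\in C)$, and we let $t\to0$.

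Summing Steps 2 and 3 over $c$ gives $\delta_\pi\le\bar\delta_\pi$.

*Step 4: $\delta_\pi\ge V_c$.*

Each table admitted in $V_c$ defines a binary mechanism that depends on $S$ only through $1_{\{S=s_0\}}$ and has the same $I_f$. Its ratio $d$ is positive and equals $c$ on the first entry. Lemma 1(b) applies.

*Step 5: $\delta_\pi\ge U_c$.*

Fix $x\in\mathcal X_c$ with $\tau:=\tau(x)>0$, and let $\mathcal T=\{s:\pi_s\le x\}$. This set can be split into finitely many parts of probability at most $x$: take finitely many atoms singly, group the remaining atoms, and subdivide the atomless part.

Choose such a partition $A_1,\dots,A_n$ with $n$ minimal, and put $m_i=\pi(A_i)\in(0,x]$. Minimality gives $m_i+m_j>x$ for $i\ne j$. Summing over cyclically adjacent pairs gives $nx\le2$, which also holds when $n=1$.

The mechanism has outputs $1,\dots,n$, each of probability $p=x/3$, and an output 0 of probability $p_0=1-np\ge1/3$. Put

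$$
\rho=\frac p{p_0},\qquad t(s)=\sum_{i:\,s\notin A_i}\frac{m_i}{1-m_i},
$$

and define

$$
d(s,i)=\begin{cases}c,&s\in A_i,\\ 1-(c-1)\dfrac{m_i}{1-m_i},&s\notin A_i,\end{cases}
\qquad d(s,0)=1+(c-1)\rho\,\big(t(s)-1_{\mathcal T}(s)\big).
$$

Since $\int t\,\mathrm d\pi=\sum_im_i=\tau$, both identities in (2) hold. We also have $\rho\le x$ and $t\le1/(1-x)$, so

$$
\rho\le\frac{x}{1-x},\qquad \rho\,t(s)\le\frac{x}{1-x}\le1. \tag{11}
$$

Thus all values of $d$ lie between $c$ and $\bar c:=1-(c-1)\frac{x}{1-x}=\frac{1-cx}{1-x}>0$.

By (4), outputs $1,\dots,n$ contribute $p\sum_i\psi(cm_i,m_i)\le cp\tau\,k_c(x)$ to $I_f$.

The value $d(s,0)$ lies between $1+(c-1)\rho t(s)$ and $1-(c-1)\rho1_{\mathcal T}(s)$. Because $f$ is convex and nonnegative, $f(d(s,0))$ is at most the sum of the values of $f$ at these two points. Convexity, $f(1)=0$ and (11) then give

$$
f(d(s,0))\le\rho\,t(s)f(c)+\rho\,1_{\mathcal T}(s)\,\frac{1-x}{x}f(\bar c).
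$$

So output 0 contributes at most $p\tau\big[f(c)+\frac{1-x}xf(\bar c)\big]=cp\tau\,k_c(x)$.

Altogether, $I_f\le2cp\tau\,k_c(x)$ and $\mathbb P(d(S,Y)=c)\ge cp\tau$. Apply Lemma 1(a) with $\theta=\min\{1,\eta/(2cp\tau k_c(x))\}$, and then Lemma 1(b). This gives

$$
\delta_\pi\ge\min\Big\{\frac{cx\tau(x)}3,\ \frac\eta{2k_c(x)}\Big\}.
$$

Taking the supremum over $x$ finishes the proof. ∎

## Appendix C: Proof of Proposition 1

We reduce from PARTITION, which is NP-complete [18]: given positive integers $v_1,\dots,v_n$ with sum $2M$, decide whether some subset has sum $M$. Let $\pi_0=1/3$ and $\pi_i=v_i/(3M)$ for $1\le i\le n$.

If such a subset exists, the secrets split into three groups of probability $1/3$. Let $Y$ be uniform on the groups, with $d(s,y)=2$ if $s$ is in group $y$ and $d(s,y)=1/2$ otherwise. Then (2) holds and $I_f=1/2$. Lemma 1(b) gives $\delta_\pi=1$.

Conversely, suppose $\delta_\pi=1$, and take mechanisms with $I_f\le1/2$ whose failure probabilities tend to 1. The vectors $d(\cdot,Y)$ lie in the compact set $\{L\ge0:\sum_s\pi_sL_s=1\}$. A subsequence therefore converges in law to some $L$ with $\mathbb EL=\mathbf 1$ and $\sum_s\pi_s\mathbb E(L_s-1)^2\le1/2$.

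Along the sequence, $\mathbb P(d(s,Y)\in(\frac12,2))\to0$ for each $s$. The interval is open, so $L_s\notin(\frac12,2)$ almost surely. On the other hand,

$$
\sum_s\pi_s\mathbb E\big[(L_s-2)(L_s-\tfrac12)\big]=\sum_s\pi_s\mathbb E(L_s-1)^2-\tfrac12\le0.
$$

Hence every $L_s$ lies in $\{\frac12,2\}$ almost surely. Since $\mathbb EL_0=1$, some such realization has $L_0=\frac12$. For it, $\sum_s\pi_sL_s=1$ shows that $\{s:L_s=2\}$ has prior probability $1/3$. This set avoids 0, so the corresponding $v_i$ sum to $M$. ∎

## Appendix D: Proof of Theorem 3

Let $F(L)=\sum_s\pi_sf(L_s)$. For any mechanism, $L=d(\cdot,Y)$ satisfies $\mathbb EL=\mathbf 1$ and $\mathbb EF(L)=I_f$.

*Upper bound.* The function $B=B_{z,\sigma}$ is convex and nonnegative, and it vanishes at $z\in K$. If $L\notin K$, the segment from $z$ to $L$ meets $\partial K$, so $B(L)\ge\min_{\partial K}B$. Since $B-F$ is affine and $F(\mathbf 1)=0$, we have $\mathbb EB(L)=I_f+B(\mathbf 1)$. Markov's inequality gives "$\le$" in (8).

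*Lower bound.* For $\xi$ in the affine hull of $K$ and $r\in\mathbb R$, let $v(\xi,r)$ be the supremum of $\mathbb P(L\in\partial K)$ over laws on $K$ with $\mathbb EL=\xi$ and $\mathbb EF(L)\le r$. Set it to $-\infty$ if there is no such law, and put $v_0=v(\mathbf 1,\eta)$.

A law with mean $\mathbf 1$ defines a mechanism through $Y=L$ and $d(s,L)=L_s$. Lemma 1(b) therefore gives $\delta^{\rm s}_\pi\ge v_0$. If $v_0=1$ we are done, so assume $v_0<1$.

The function $v$ is concave and is nondecreasing in $r$. It is finite near $(\mathbf 1,\eta)$, because $\mathbf 1$ is in the relative interior of $K$ and $F(\mathbf 1)<\eta$. So it has a supergradient $(\gamma,\lambda)$ there, with $\lambda\ge0$. Applying the supergradient inequality to point masses gives

$$
\Psi(L):=v_0+\langle\gamma,L-\mathbf 1\rangle+\lambda(F(L)-\eta)\ \ge\ 1_{\partial K}(L),\qquad L\in K.
$$

If $\lambda=0$, then $\Psi$ is affine and at least 1 on $\partial K$, hence on $K$. This contradicts $\Psi(\mathbf 1)=v_0<1$. Thus $\lambda>0$.

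Let $z$ minimize $\Psi$ on $K$. Then $0\le\Psi(z)\le\Psi(\mathbf 1)<1$, so $z\notin\partial K$. The first-order condition at $z$ provides $\sigma_s\in\partial f(z_s)$ such that $\Psi=\Psi(z)+\lambda B_{z,\sigma}$ on $K$. Consequently,

$$
\lambda\min_{\partial K}B_{z,\sigma}\ge1-\Psi(z),\qquad \lambda\big(\eta+B_{z,\sigma}(\mathbf 1)\big)=v_0-\Psi(z).
$$

For this $(z,\sigma)$, the ratio in (8) is at most $(v_0-\Psi(z))/(1-\Psi(z))\le v_0\le\delta^{\rm s}_\pi$. ∎

## References

[1] C. X. Wang and W. P. Tay, "On the relationship between information-theoretic privacy metrics and probabilistic information privacy," arXiv:2301.08401, 2023.

[2] F. du Pin Calmon and N. Fawaz, "Privacy against statistical inference," in *Proc. Allerton Conf.*, 2012.

[3] M. Sun, W. P. Tay, and X. He, "Toward information privacy for the Internet of Things: A nonparametric learning approach," *IEEE Trans. Signal Process.*, vol. 66, 2018.

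[4] P. Sadeghi, N. Ding, and T. Rakotoarivelo, "On properties and optimization of information-theoretic privacy watchdog," arXiv:2010.09367, 2020.

[5] S. Saeidian, G. Cervia, T. J. Oechtering, and M. Skoglund, "Pointwise maximal leakage," arXiv:2205.04935, 2022.

[6] Y. Liu, Y. Fan, and D. Gündüz, "Tighter information-theoretic generalization bounds via a novel class of change of measure inequalities," arXiv:2602.07999, 2026.

[7] I. Sason and S. Verdú, "$f$-divergence inequalities," arXiv:1508.00335, 2015.

[8] S. Asoodeh, J. Liao, F. P. Calmon, O. Kosut, and L. Sankar, "Three variants of differential privacy: Lossless conversion and applications," arXiv:2008.06529, 2020.

[9] A. Riess, J. F. Gomez, F. du Pin Calmon, J. A. Schnabel, and G. Kaissis, "Optimal conversion from Rényi differential privacy to $f$-differential privacy," arXiv:2602.04562, 2026.

[10] K.-H. Ngo, J. Östman, and A. Graell i Amat, "On local mutual-information privacy," arXiv:2405.07596, 2024.

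[11] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *Amer. Econ. Rev.*, vol. 101, pp. 2590–2615, 2011.

[12] M. Le Treust and T. Tomala, "Persuasion with limited communication capacity," arXiv:1711.04474, 2017.

[13] H. L. Selberg, "Zwei Ungleichungen zur Ergänzung des Tchebycheffschen Lemmas," *Skand. Aktuarietidskr.*, vol. 23, 1940.

[14] R. A. Ion, C. A. J. Klaassen, and E. R. van den Heuvel, "Sharp inequalities of Bienaymé–Chebyshev and Gauß type for possibly asymmetric intervals around the mean," *TEST*, vol. 32, pp. 566–601, 2023.

[15] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, vol. 20, 1949.

[16] K. Isii, "On sharpness of Tchebycheff-type inequalities," *Ann. Inst. Statist. Math.*, vol. 14, 1962.

[17] L. Vandenberghe, S. Boyd, and K. Comanor, "Generalized Chebyshev bounds via semidefinite programming," *SIAM Rev.*, vol. 49, pp. 52–64, 2007.

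[18] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum, 1972.
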